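# The Causal Limits of Slashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Slashing deters an attack on a proof-of-stake protocol only if the attacker's stake is still in escrow when the attack comes to light. Budish, Lewis-Pye and Roughgarden formalized this as the EAAC property (expensive to attack in the absence of collapse). They achieved it with a known bound on message delays and a long cooldown. They ruled it out in partial synchrony when stake can always be withdrawn in bounded time.

We determine which confirmation and withdrawal times are compatible with EAAC under *every* assumption that consists of delivery deadlines between honest validators. We consider deterministic proof-of-stake protocols that are live against a $\rho<1/3$ share of the stake, release each deposit in one piece, and never slash an honest player, whatever the network does. The adversary is static, clocks are shared, and non-validators are promised nothing beyond partial synchrony. The answer is one causality condition: news must be guaranteed to pass, in at least one direction, between any quorum that confirms a transaction and any quorum that releases stake.

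- If the condition fails, every such protocol admits a consistency violation that costs the attacker nothing.
- If it holds, one protocol makes every consistency violation cost a $1-2\rho$ share of the stake. It meets the given times up to an additive $O(n\Delta)$, where $n$ bounds the number of validators and $\Delta$ is the normal network delay.

In particular, slashing needs neither synchrony nor a cooldown when participation is high. Against an adversary with share $\beta$, withdrawals can run at network speed in pure partial synchrony whenever more than a $\beta+\rho$ share participates. This threshold is exact, and below it withdrawals must stop.

## 1 Introduction

### 1.1 What Does Slashing Require?

An attacker that wants to escape slashing has two tasks. It must have a transaction confirmed by one group of validators, and it must have its stake released on a conflicting history by another. Deployed protocols try to make this impossible by holding exiting stake for days or weeks.

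Budish, Lewis-Pye and Roughgarden [5] gave the first formal justification of this practice. For protocols that are live against just under a third of the stake, they proved two complementary results. If messages always arrive within a known time $\Delta^*$, and the cooldown exceeds roughly $4\Delta^*$, then an adversary with less than two thirds of the stake can be made to pay for any consistency violation. If the cooldown is shorter than roughly $\Delta^*$, as every finite cooldown is in partial synchrony, then an adversary with one third can attack for free.

One of the questions motivating [5] is how economic security depends on assumptions about message delivery and participation. Their results answer it at two points. Real networks lie elsewhere: some links are reliable and others are not, outages come and go, and participation is usually far above two thirds. We ask:

> Given any assumption about the adversary and the network, how quickly can a protocol confirm transactions and release stake, at each level of participation, while keeping every consistency violation expensive?

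### 1.2 Overview of Results

A *threat model* is an arbitrary family of scenarios. Each scenario names the Byzantine validators and specifies which messages between honest validators are guaranteed to arrive by which times. A *schedule* gives a confirmation time $\ell(Q)$ and a withdrawal time $\tau(W)$ for the cases in which $Q$ or $W$ is the set of participating validators.

The schedule is *separable* if, in some scenario, the honest members of $Q$ can run for time $\ell(Q)$, and those of $W$ for time $\tau(W)$, with neither guaranteed to hear anything that the other sends from the start of its run.

**Impossibility for separable schedules.** Theorem 1 shows that no protocol meeting a separable schedule is EAAC. The protocol need not use votes or quorum certificates, and its decisions may depend on the time at which each message arrived.

**Possibility for all other schedules.** Theorem 2 gives an EAAC protocol for every schedule that is not separable, with an additive overhead of $O(n\Delta)$. It supports arbitrary changes to the validator set. The two theorems together show that this protocol matches any EAAC protocol in our model, up to the overhead, at every level of participation simultaneously.

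**Consequences.** Consider $n$ equal deposits, at most $b$ of them Byzantine, a confirming quorum of size $q$ and a releasing quorum of size $p$. The causality condition becomes the following.

| Participation | Network guarantee | Exact constraint |
|---|---|---|
| $p+q>n+b$ | none needed | none |
| $p+q\le n+b$ | none | $\tau=\infty$ |
| $p+q\le n+b$, $b<\min\{p,q\}$ | delays at most $\Delta^*$ | $\ell+\tau\ge 2\Delta^*-1$ |
| $p+q\le n+b$, $b<\min\{p,q\}$ | outages shorter than $L$ | $\max\{\ell,\tau\}\ge L$ |

The partial synchrony impossibility of [5] is the second row with $p=q\approx 2n/3$. Their possibility result belongs to the third row, which also identifies the optimal cooldown. The first row gives economic security with no timing assumption and no cooldown.

The characterization also shows what slashing cannot do. Any adversary that can be deterred with a finite cooldown can be prevented from violating consistency at all, by a protocol whose confirmation time is that cooldown plus the overhead (Corollary 5). In this model, slashing buys speed and never resilience.

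**Interpretation for Ethereum.** Suppose that liveness is required against just under a third of the stake and that 99% of the stake participates. Then stake can be released at network speed while an adversary holding 65% still loses a third of all stake for any consistency violation, however long the network is partitioned. The price is that withdrawals stop when participation falls below about 98.4%. A designer who assumes the bound $\Delta^*$ can instead fall back to a cooldown of $2\Delta^*$ at such times.

### 1.3 Discussion

As in [5], prices are fixed and honest players stay honest. Keys sold after exit are therefore outside the model, and they are a separate reason for long cooldowns. Withdrawal times are worst-case over exit requests, so we do not describe the finer trade-offs offered by exit queues [18] or partial withdrawals. Dynamically available protocols are not covered.

An adversary above the liveness threshold can freeze deposits, including its own, as it can in [5]. Our agreement on who has been slashed is eventual. It is reached within a stated time when honest validators hold at least a $2\rho(1-\rho)$ share, which is about $4/9$ (Proposition 1). We make no attempt to economize on communication or computation.

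### 1.4 Further related work

**Cooldowns.** Buterin and Griffith [6] argue informally that a withdrawal delay of four network delays suffices. Tas et al. [22] prove limits on slashing without external trust, and shorten the delay by checkpointing on Bitcoin. Sridhar et al. [20] and Avarikioti et al. [3] obtain safety against larger adversaries by giving timing guarantees to clients, which we do not do. Chung and Liu-Zhang [7] study how validators can coordinate an equivocation that escapes slashing.

**Quorums and waiting times.** Using larger quorums for stronger guarantees is the idea of flexible BFT [16, 17]. CoBRA [2] uses it to confirm large volumes quickly when five sixths of the stake participates. Waiting for possible conflicts before committing is standard in synchronous protocols [1], and underlies the bounded rollback of [15]. Network models between synchrony and partial synchrony are studied in [10, 12]. We know of no earlier characterization of the timing assumptions or withdrawal times under which slashing works.

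**Recovery.** The recovery procedures of [5, 15] rely on the bound $\Delta^*$. Recovery in partial synchrony against a $5/9$ adversary is known [11, 19], and we claim no improvement of that threshold.

**Borrowed techniques.** Our protocol runs Tendermint [4], followed by the extra accountable vote of Civit et al. [8]. Counting an equivocator as having voted for everything is taken from GRANDPA [21]. The geometric sequence of recovery thresholds appears in [15]. Our lower bound extends the partition arguments of [5, 9] using Lamport's causal order [13].

## 2 The model

**Players and communication.** We use the framework of [14], restricted to deterministic protocols without external resources. Timeslots $1,2,\dots$ are known to all players, and signatures are ideal. A fixed set of players is Byzantine and perfectly coordinated. At each timeslot finitely many players are active, at least one of them honest, and each disseminates finitely many messages. An environment gives unforgeable transactions to active players.

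Every execution is partially synchronous. There is a known $\Delta\ge1$ and an unknown GST such that a message disseminated at $t$ has been received by every player active at $t'\ge\max\{t,\mathrm{GST}\}+\Delta$. No message is received before $t+1$.

**Deposits.** A *validator* is an identifier with a deposit of positive integer size. It is honest if its owner is. A sequence $T$ of transactions determines a validator set $V(T)$, starting from a genesis set that is an input to the protocol. The environment's transactions may *open* or *exit* deposits. The protocol may issue *slashing transactions*, which remove validators and burn their deposits.

Validator sets are non-empty and have at most $n$ members, an identifier that has left never returns, and the supply of coins is finite. Transactions that would break these rules have no effect. We assume that there are transactions that leave the validator set unchanged. We also assume that there are *handovers*, which exit all current validators and open one new deposit.

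For $X\subseteq V$, write $w(X)$ for the share of the stake of $V$ that $X$ holds, and write $H(V)$ for the honest members of $V$. Fix $0<\rho<1/3$. A *quorum* of $V$ is a subset with share at least $1-\rho$.

**Outputs.** Each honest player maintains a *ledger*, which is a sequence of transactions. It also regards some deposits as *released* and some as *slashed*. The latter include any deposit burned in its ledger.

Two ledgers are *compatible* if one is a prefix of the other. An execution is *consistent* if each honest player's ledger only grows and all honest ledgers are compatible. It is *$\rho$-bounded* if $H(V(T))$ is a quorum of $V(T)$ for every prefix $T$ of an honest ledger.

**Participation.** An execution is *quasi-permissionless* if the owner of each honest deposit is active from the time some honest player first holds the transaction opening it (timeslot 1 for genesis deposits) until some honest player regards it as released. This starts slightly earlier than in [5], where activity is required once the opening is confirmed. We use the assumption only for guarantees about speed.

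**Threat models.** A *scenario* for $V$ is a pair $(B,\preceq)$. Here $B\subseteq V$, and $\preceq$ is a partial order on pairs $(u,s)$, where $u\in V\setminus B$ and $s$ is a timeslot, such that:

- $(u,s)\preceq(u,t)$ if and only if $s\le t$;
- if $u\ne v$ and $(u,s)\preceq(v,t)$, then $s<t$.

An execution *respects* the scenario if $B$ is the set of Byzantine members of $V$ and the following holds. Whenever $u\ne v$, $(u,s)\preceq(v,t)$ and $v$ is active at $t$, then $v$ has received by $t$ everything that $u$ disseminated by $s$. Transitivity reflects the ability of honest validators to relay messages.

A *threat model* $\mathcal A$ assigns a set $\mathcal A(V)$ of scenarios to each validator set $V$. Our only requirement is that $\mathcal A$ allows a one-member validator set to be honest. An execution is *$\mathcal A$-bounded* if it respects some scenario in $\mathcal A(V(T))$ for each prefix $T$ of an honest ledger that contains no slashing transaction.

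## 3 The cost of an attack

### 3.1 EAAC protocols

Following [5], an attacker has recouped a deposit as soon as one honest player regards it as released, since that player may then pay for the coins off-chain.

**Definition 1.** A protocol is *$\kappa$-EAAC for $\mathcal A$* if:

**(a)** In every execution, no honest player regards an honest deposit as slashed.

**(b)** In every $\mathcal A$-bounded execution that is not consistent, there are a prefix $T$ of an honest ledger, compatible with all honest ledgers, and a set $G\subseteq V(T)$ of Byzantine validators with $w(G)\ge\kappa$, such that:

- no honest player ever regards a member of $G$ as released;
- from some timeslot on, the ledgers of active honest players are compatible and only grow, and these players regard the same subset of $V(T)$ as slashed, a subset that contains $G$.

This is modeled on the EAAC property of [5] with their canonical proof-of-stake investment and valuation functions. We ask for (a) even when the threat model is wrong. This is the usual requirement on slashing, and it excludes penalties for mere slowness.

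### 3.2 Schedules

A *schedule* assigns to each validator set $V$ and each quorum $Q$ of $V$ a non-negative integer $\ell_V(Q)$ and a value $\tau_V(Q)\ge\ell_V(Q)$, which is an integer or $\infty$.

**Definition 2.** A protocol *meets* the schedule *with overhead $c$* if every $\rho$-bounded quasi-permissionless execution is consistent and satisfies the following. Suppose an honest player is given a transaction $\mathtt{tr}$ at $t$, and put $t^+=\max\{t,\mathrm{GST}\}+c$. Let $V$ range over the sets $V(T)$ for which $T$ is a prefix of an honest ledger and does not contain $\mathtt{tr}$.

- From timeslot $t^++\max_V\ell_V(H(V))$, the ledger of every active honest player contains $\mathtt{tr}$.
- If $\mathtt{tr}$ exits an honest deposit $i$, then every active honest player regards $i$ as released once both that timeslot and $t^++\max_{V\ni i}\tau_V(H(V))$ have been reached.

We say *meets* alone when $c=0$. A crashed validator counts as Byzantine, so $H(V)$ plays the role of the participating set. We drop the subscript $V$ when it is clear.

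**Definition 3.** A schedule is *separable under $\mathcal A$* if there are a validator set $V$, a scenario $(B,\preceq)\in\mathcal A(V)$, quorums $W$ and $Q$ with $\tau(W)<\infty$, and timeslots $s_W$ and $s_Q$, such that for all $u\in W\setminus B$ and $q\in Q\setminus B$,

$$
(u,s_W)\not\preceq(q,\,s_Q+\ell(Q))\qquad\text{and}\qquad(q,s_Q)\not\preceq(u,\,s_W+\tau(W)). \tag{1}
$$

Condition (1) implies $W\cap Q\subseteq B$. Indeed, an honest member of both would give $s_W>s_Q+\ell(Q)$ and $s_Q>s_W+\tau(W)$.

## 4 The characterization

**Theorem 1 (Impossibility Result for Separable Schedules).** *If a schedule is separable under $\mathcal A$, then no protocol both meets it and is $\kappa$-EAAC for $\mathcal A$, for any $\kappa>0$. This holds even if all players are always active.*

**Theorem 2 (EAAC Protocols for All Other Schedules).** *If a schedule is not separable under $\mathcal A$, then there is a protocol that meets it with overhead $(6n+14)\Delta$ and is $(1-2\rho)$-EAAC for $\mathcal A$. Its outputs depend only on the set of messages received.*

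The proofs are in Sections 6 and 7. We first evaluate the condition in several settings.

**Corollary 1 (Slashing Without Synchrony).** *Let $\mathcal A$ allow any Byzantine set of share at most $\beta$ and guarantee no deliveries. Take $\ell\equiv0$, with $\tau(W)=0$ if $w(W)>\beta+\rho$ and $\tau(W)=\infty$ otherwise. This schedule is not separable. Conversely, for $n$ equal deposits with $\beta n$ and $\rho n$ integers, a schedule is separable if $\tau(W)<\infty$ for some quorum with $w(W)\le\beta+\rho$.*

*Proof.* If $w(W)>\beta+\rho$, then $w(W\cap Q)>\beta$ for every quorum $Q$, so $W\cap Q\not\subseteq B$. For the converse, choose $Q\supseteq V\setminus W$ of share exactly $1-\rho$. Then $B=W\cap Q$ has share at most $\beta$, and (1) holds. ∎

This does not contradict [5], which requires stake to be liquid even while a $\rho$ share is silent.

Next, suppose that each scenario is given by link delays $d(u,v)\in\{1,2,\dots,\infty\}$ satisfying the triangle inequality, with $d(u,u)=0$. That is, $(u,s)\preceq(v,t)$ if and only if $t\ge s+d(u,v)$. For sets, let $d(X,Y)$ be the least delay from a member of $X$ to a member of $Y$, or $\infty$ if either set is empty.

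**Corollary 2 (The Round-Trip Law).** *Under such a threat model, a schedule is not separable if and only if, for all validator sets, scenarios and quorums $W,Q$,*

$$
\ell(Q)+\tau(W)\ \ge\ d(W\setminus B,\,Q\setminus B)+d(Q\setminus B,\,W\setminus B)-1 .
$$

*Proof.* Suppose $\tau(W)<\infty$, and call the two distances $D_1$ and $D_2$. Condition (1) says that $\tau(W)-D_2<s_Q-s_W<D_1-\ell(Q)$. This has an integer solution exactly when $D_1+D_2\ge\ell(Q)+\tau(W)+2$. ∎

Thus the relevant delay is that of the fastest guaranteed link in each direction between the two groups, however slow the other links are.

For the next two corollaries, fix $n$ equal deposits and a schedule that depends only on the sizes $p=|W|$ and $q=|Q|$. The threat model allows at most $b$ Byzantine validators. Pairs with $p+q>n+b$ share an honest member and impose no constraint. If $p+q\le n+b$, some pair of quorums of these sizes has $|W\cap Q|\le b$.

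**Corollary 3 (Bounded Delays).** *Suppose that up to $k$ honest validators have no delivery guarantees, and that the delay between any two other honest validators is $\Delta^*$. For $p+q\le n+b$, the exact constraint is $\ell(q)+\tau(p)\ge2\Delta^*-1$ if $b+k<\min\{p,q\}$, and $\tau(p)=\infty$ otherwise.*

*Proof.* In the first case each quorum has an honest member with guarantees, so both distances are at most $\Delta^*$. Taking $B=W\cap Q$ gives equality. In the second case, cover the smaller quorum with $B\supseteq W\cap Q$ and with validators that have no guarantees. Both distances are then infinite. ∎

**Corollary 4 (Bounded Outages).** *Suppose that any $L$ consecutive timeslots include a good one, and that for $u\ne v$ we have $(u,s)\preceq(v,t)$ exactly when some good $g$ satisfies $s\le g<t$. For $p+q\le n+b$ and $b<\min\{p,q\}$, the exact constraint is $\max\{\ell(q),\tau(p)\}\ge L$.*

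*Proof.* If $\tau(p)\ge L$, there is a good $g$ with $s_W\le g<s_W+\tau(p)$. The second part of (1) fails if $g\ge s_Q$, and the first fails if $g<s_Q$. The case $\ell(q)\ge L$ is symmetric. If both times are below $L$, let the good timeslots be the multiples of $L$, and take $s_W=s_Q=1$ and $B=W\cap Q$. ∎

**Corollary 5 (Slashing Buys Only Time).** *Suppose that some protocol meets a schedule $(\ell,\tau)$ with $\tau$ finite everywhere, and is $\kappa$-EAAC for $\mathcal A$ with $\kappa>0$. Then some protocol meets $(\tau,\tau)$ with overhead $(6n+14)\Delta$ and is consistent in every $\mathcal A$-bounded execution.*

We prove this at the end of Section 7.

## 5 Overview of the protocol

The protocol decides one block at a time. After seeing a block decided, a validator repeatedly signs statements of the form "from time $s$ to time $t$, this was the only decision I knew of here." A quorum $Q$ of such statements covering a period $\ell(Q)$ *confirms* the block. A quorum $W$ covering a period $\tau(W)$ *clears* it, and ends the validators' liability for it. Non-separability will imply that a cleared block never has a confirmed rival.

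The remaining difficulty is recovery. The threat model may promise nothing about timing, and the adversary may be too large for ordinary agreement. Honest players may also know different sets of guilty validators, so they cannot simply restart without them.

We therefore keep the validator set fixed and count a convicted validator as having signed every statement. Recovery is then another instance of the same agreement protocol, with larger quorums, and it needs no prior agreement about who is guilty. It decides a *verdict*, which is a set of deposits to burn. If recovery itself forks, more validators are convicted and the quorums grow again. The release rule ensures that at most one verdict at the first fork can ever release a deposit.

## 6 Impossibility result: the proof of Theorem 1

Fix $V,(B,\preceq),W,Q,s_W,s_Q$ as in Definition 3. Write $\tau=\tau(W)$, $\ell=\ell(Q)$ and $Y=W\cap Q\subseteq B$. Suppose that a protocol meets the schedule and satisfies Definition 1(a). We show that (b) fails.

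**The intuition.** Each member of $Y$ runs one copy of the protocol with $W$ and another with $Q$. The first group releases $Y$'s deposits while the second confirms a conflicting transaction. All deliveries promised by the scenario take place, but (1) keeps each group unaware of the other's history for long enough.

**The formal proof.** The genesis set is $V$, with each validator owned by a different player. There are two further honest players, a buyer $a$ and a merchant $m$. All players are always active.

Each $y\in Y$ runs two *nodes* $y_W$ and $y_Q$, each following the protocol. Every other player is a single node that follows the protocol. *Side $W$* consists of $W\setminus Y$, the nodes $y_W$, and $a$. *Side $Q$* consists of $Q\setminus Y$, the nodes $y_Q$, and $m$. The sides are disjoint, and some nodes may be on neither.

At $s_W$, the environment gives $a$ a handover $\mathtt{tr}_W$ to a fresh identifier of $a$. At $s_Q$, it gives $m$ a transaction $\mathtt{tr}_Q$ that leaves the validator set unchanged. There are no other transactions from the environment.

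Fix $t_\infty>\max\{s_W+\tau,s_Q+\ell\}$. Each dissemination reaches each node at the earliest time given by these rules.

- **(R1)** If $u\in V\setminus B$ disseminates it at $s$, then $v\in V\setminus B$ receives it by the first $t>s$ with $(u,s)\preceq(v,t)$.
- **(R2)** If a node on side $X\in\{W,Q\}$ disseminates it at $t-1$ or receives it at $t$, then all nodes on side $X$ receive it by $\max\{t,s_X\}$.
- **(R3)** If it is disseminated at $s$, then all nodes receive it by $\max\{s+1,t_\infty\}$.

Before $t_\infty$, a dissemination therefore travels by (R2) alone, by (R1) alone, or by (R1) followed by (R2).

**Execution 1.** This is the run just described, with Byzantine set $B$ and $\mathrm{GST}=t_\infty$. Members of $Y$ receive all messages promptly and pass them to their nodes according to the rules. Without slashing transactions, the only possible validator sets are $V$ and the single honest deposit of $a$. By (R1), the execution is $\mathcal A$-bounded.

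**Execution 2.** Delete the nodes $y_Q$ and the transaction $\mathtt{tr}_Q$, and keep the delivery rules. Every player now follows the protocol, so by (a) no deposit is ever regarded as slashed.

**Execution 3.** The honest players are $W\cup\{a\}$, and $\mathrm{GST}=s_W$. All other players are Byzantine. They receive every message at the next timeslot and privately simulate their nodes from Execution 2. They disseminate each simulated message one timeslot before it first reaches side $W$ in Execution 2, and side $W$ receives it at the same times as in that execution.

By (R2), this is partially synchronous. Side $W$ has the same view as in Execution 2, so its ledgers contain no slashing transaction. The execution is thus $\rho$-bounded, and the only validator set preceding $\mathtt{tr}_W$ is $V$, with $H(V)=W$. Since the protocol meets the schedule, at $s_W+\tau$ the buyer has $\mathtt{tr}_W$ in its ledger and regards every deposit in $W$ as released. Its ledger does not contain $\mathtt{tr}_Q$, which was never issued.

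**Analysis.** Call an undeleted node *affected at $t$* if what it receives at some timeslot $\le t$ differs between Executions 1 and 2.

*Claim.* If $x$ is affected at $t\le s_W+\tau$, then $t\ge s_Q$, and either

1. $x$ is on side $Q$, or
2. $x$ is an honest validator on neither side, and $(q,s_Q)\preceq(x,t)$ for some $q\in Q\setminus B$.

We use induction on $t$, and may assume that $x$ is first affected at $t$. If the cause is $\mathtt{tr}_Q$ or a message from a node $y_Q$, then $x$ is on side $Q$ and $t\ge s_Q$.

Otherwise, the cause is a difference in what some node $z$ disseminates at a time $t'<t$, where $z$ is affected at $t'$. By induction, $t>t'\ge s_Q$ and $z$ is not on side $W$. If $x$ is on side $Q$ we are done, so suppose it is not.

The dissemination cannot then have reached $x$ by (R2) alone. It first travelled by (R1) to an honest validator $v$, with $(z,t')\preceq(v,t)$. In particular $z$ is an honest validator, and $(q,s_Q)\preceq(z,t')$ for some $q\in Q\setminus B$. This holds with $q=z$ if $z$ is on side $Q$, and by induction otherwise.

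Hence $(q,s_Q)\preceq(v,s_W+\tau)$, and (1) gives $v\notin W$. If $x\ne v$, then $x$ and $v$ would be on a common side, which can be neither side $W$ nor side $Q$. So $x=v$ and case 2 holds. This proves the claim.

The claim shows that $a$ is unaffected at $s_W+\tau$. In Execution 1, therefore, $a$ regards all of $Y$ as released and holds a ledger containing $\mathtt{tr}_W$ but not $\mathtt{tr}_Q$.

Now exchange the two sides, deleting the nodes $y_W$ and the transaction $\mathtt{tr}_W$ instead. The same argument, using the first part of (1), shows that at $s_Q+\ell$ the merchant holds a ledger containing $\mathtt{tr}_Q$ but not $\mathtt{tr}_W$. So Execution 1 is not consistent.

No member of $Y$ can belong to the set $G$ of Definition 1(b), since all have been released. Members of $B\setminus Y$ follow the protocol, so the same run is also an execution in which only $Y$ is Byzantine. By (a), no honest player regards any of them as slashed. Thus $G$ must be empty, and (b) fails. ∎

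## 7 A possibility result: the proof of Theorem 2

### 7.1 The formal specification

Put $\theta=2\rho$. Honest players relay each message at the timeslot at which they first receive it. They treat their own messages as received at the next timeslot. We write $M(t)$ for the messages a player holds at $t$, and $M_\infty$ for all messages ever held by honest players.

**Chains and instances.** A *chain* $\sigma$ is a sequence of *values*. It determines a ledger and hence a validator set $V(\sigma)$. An *instance* is a pair $(\sigma,j)$, where $j\ge0$ is its *level*. Each value names its instance, and appending a value of $(\sigma,j)$ to $\sigma$ gives a chain. Below, shares are taken in $V=V(\sigma)$.

- A value $x$ at level 0 is a *block*. It consists of signed *reports* for this instance from a quorum of $V$, each listing transactions from the environment. It appends the listed transactions that are not already in $\sigma$, in a fixed order. We set $G(x)=\emptyset$.
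- A value $x$ at level $j\ge1$ is a *verdict*. It names a proper subset $G(x)$ of $V$ with $w(V\setminus G(x))\le\theta^j$, and appends a slashing transaction for $G(x)$.

For each $\sigma$ there are no verdicts at sufficiently high levels, because $G(x)\ne V$.

**Convictions and certificates.** A validator is *convicted* in $M$ if $M$ contains its signatures on $\langle\mathrm{decide},x\rangle$ and $\langle\mathrm{decide},x'\rangle$ for distinct values of one instance. A value $x$ is *valid* in $M$ if all members of $G(x)$ are convicted in $M$.

A *$j$-quorum* is a set $Q\subseteq V$ with $w(V\setminus Q)\le\rho\theta^j$. Every $j$-quorum is a quorum. A statement for instance $(\sigma,j)$ that occurs in $M$ is *certified by $Q$* in $M$ if $Q$ is a $j$-quorum and each member of $Q$ has signed the statement in $M$ or is convicted in $M$. In $M$, a value $x$ is:

- *decided* if it is valid and $\langle\mathrm{decide},x\rangle$ is certified;
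- *confirmed* if it is decided and some $\langle\mathrm{attest},x,s,t\rangle$ is certified by some $Q$ with $t-s\ge\ell_V(Q)$;
- *cleared* if it is decided and some $\langle\mathrm{attest},x,s,t\rangle$ is certified by some $W$ with $t-s\ge\tau_V(W)$.

A cleared value is confirmed, since $\tau\ge\ell$. An instance is *forked* if two of its values are confirmed. The instance $(\sigma,j)$ is *open* if every entry of $\sigma$ is decided and the unconvicted members of $V$ have share at most $\theta^j$.

All these properties persist as $M$ grows. If one holds in $M_\infty$, it holds in a finite subset.

**The instructions.** A validator in $V(\sigma)$ carries out the following in every instance $(\sigma,j)$ that is open for it. The leader of view $v\ge1$ is the $(v\bmod|V|)$-th member of $V$. The variable $\mathit{lock}$ is initially 0.

1. On first finding a level 0 instance open, sign a report of all transactions received from the environment or relayed by others.
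2. At $3v\Delta$, if leader, propose $(x,u)$ for view $v$. Here $u<v$ is greatest such that $\langle\mathrm{vote}_1,x,u\rangle$ is certified for some valid $x$. If there is no such $u$, propose any valid $x$ that can be formed, with $u=0$.
3. At $3v\Delta+\Delta$, look for a proposal $(x,u)$ by the leader for view $v$ such that $x$ is valid, $\mathit{lock}\le u<v$, and either $u=0$ or $\langle\mathrm{vote}_1,x,u\rangle$ is certified. For one such proposal, if any, sign $\langle\mathrm{vote}_1,x,v\rangle$.
4. At $3v\Delta+2\Delta$, if the statement signed in step 3 is certified, set $\mathit{lock}:=v$ and sign $\langle\mathrm{vote}_2,x,v\rangle$.
5. When $\langle\mathrm{vote}_2,x,v\rangle$ is first certified for some valid $x$ and some $v$, sign $\langle\mathrm{decide},x\rangle$. Do this only once in the instance.
6. At every timeslot $t$, if $x$ is the only value of the instance decided in $M(t)$, sign $\langle\mathrm{attest},x,s,t\rangle$ for each $s\le t$ such that $x$ is decided in $M(s)$.

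Everything signed is disseminated.

**The confirmation rule.** Start from the empty chain. At $\sigma$, take the least $j$ such that $(\sigma,j)$ is not forked in $M$. If that instance has a confirmed value, append it and continue. Otherwise stop. The player's ledger is that of the resulting chain $\mathcal C(M)$.

**The release rule.** We say that $M$ *discharges* $i$ at $\pi$ if some value $x$ of some instance $(\pi,j)$ is cleared, $i\notin G(x)$, and $(\pi,k)$ is forked for all $1\le k<j$.

A player regards $i$ as released if a block of $\mathcal C(M)$ exits $i$, and $M$ discharges $i$ at every prefix $\pi$ of $\mathcal C(M)$ with $i\in V(\pi)$. It regards $i$ as slashed if $i$ is convicted and not released.

### 7.2 Certificates of guilt and causality

**Lemma 1.** *No honest validator is convicted. If two values of $(\sigma,j)$ are decided in $M$, then the members of $V(\sigma)$ not convicted in $M$ have share at most $\theta^{j+1}$.*

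*Proof.* The first claim follows from step 5. For the second, an unconvicted validator is missing from at least one of the two $j$-quorums. These omit a total share of at most $2\rho\theta^j$. ∎

Definition 1(a) follows. We also use repeatedly that an honest member of a certifying quorum really signed the statement.

**Lemma 2.** *Suppose the execution respects a scenario $(B,\preceq)\in\mathcal A(V(\sigma))$. If $x$ is cleared and $x'$ is confirmed in $M_\infty$, and both are values of $(\sigma,j)$, then $x=x'$. In particular, a forked instance at $\sigma$ has no cleared value.*

*Proof.* Let $W$ certify $\langle\mathrm{attest},x,s,t\rangle$ and let $Q$ certify $\langle\mathrm{attest},x',s',t'\rangle$, as in the definitions. Put $s_W=t-\tau(W)\ge s$ and $s_Q=t'-\ell(Q)\ge s'$. Since the schedule is not separable, there are $u\in W\setminus B$ and $q\in Q\setminus B$ with $(u,s_W)\preceq(q,t')$ or $(q,s_Q)\preceq(u,t)$.

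In the first case, $x$ was decided for $u$ by $s_W$, and $u$ had disseminated the relevant messages by then. The validator $q$ signed at $t'$, so it was active and held those messages. By step 6, $x'$ was the only value decided for $q$ at $t'$. Hence $x=x'$. The second case is symmetric. ∎

### 7.3 Establishing liveness

Call $(\sigma,j)$ *good* if $w(H(V(\sigma)))\ge(1-\rho)\theta^j$. Put $\lambda=(3n+6)\Delta$.

**Lemma 3.** *A good instance has at most one decided value in $M_\infty$. Suppose further that it has been open for some honest player by $t_0\ge\mathrm{GST}$. Suppose also that its honest validators are active from $t_0$ until some honest player holds a cleared value of the instance. Then:*

1. *Some value $x$ is decided for every active honest player from $t_0+\lambda$.*
2. *Suppose the instance is open and $x$ is decided for every active honest player from $s\ge t_0$, and put $Z=H(V(\sigma))\cup G(x)$. Then $Z$ is a $j$-quorum. For every active honest player, $x$ is confirmed from $s+\ell(Z)+\Delta$ and cleared from $s+\tau(Z)+\Delta$.*

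*Proof.* Since $1-\rho>2\rho$, any two $j$-quorums share an honest member. So at most one $\mathrm{vote}_1$ statement is certified in each view.

Suppose $\langle\mathrm{vote}_2,x,v\rangle$ is certified. An honest signer saw $\langle\mathrm{vote}_1,x,v\rangle$ certified. We show by induction on $v'\ge v$ that any certified $\langle\mathrm{vote}_1,x',v'\rangle$ has $x'=x$. The case $v'=v$ has just been covered. If $v'>v$, an honest validator that signed both $\langle\mathrm{vote}_2,x,v\rangle$ and $\langle\mathrm{vote}_1,x',v'\rangle$ had $\mathit{lock}\ge v$ in view $v'$. It therefore saw $\langle\mathrm{vote}_1,x',u\rangle$ certified for some $v\le u<v'$, and the induction hypothesis applies.

It follows that all certified $\mathrm{vote}_2$ statements name one value. Honest validators sign decide statements only for that value, so no other value is decided.

Each deadline in the lemma falls $\Delta$ after the last signature that we use to establish it. If an honest player holds a cleared value by the time of that signature, its relayed messages give the conclusion directly. We may therefore assume that all honest validators are active.

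The instance is open for all of them by $t_0+\Delta$. For each, the unconvicted Byzantine validators have share at most

$$\theta^j-(1-\rho)\theta^j=\rho\theta^j,$$

so the honest and convicted validators form a $j$-quorum. By $t_0+2\Delta$ each can form a valid value. At level 0 it uses the honest reports, and at higher levels it names the convicted validators.

Some view $v$ with an honest leader starts at a time $t_1\in[t_0+2\Delta,\ t_0+(3n+2)\Delta]$. Every honest lock held at $t_1$ was set by $t_1-\Delta$, so the leader holds the corresponding certificate. Its proposal thus has $u\ge\mathit{lock}$ for every honest validator. All honest validators sign $\mathrm{vote}_1$ and then $\mathrm{vote}_2$ for the proposed value, and all have signed its decide statement by $t_1+3\Delta$. This proves part 1.

For part 2, $w(V\setminus G(x))\le\theta^j$, so the same calculation shows that $Z$ is a $j$-quorum. Members of $G(x)$ are convicted, and every honest validator signs $\langle\mathrm{attest},x,s,t\rangle$ at each $t\ge s$. Take $t=s+\ell(Z)$ and $t=s+\tau(Z)$. ∎

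**Lemma 4.** *The protocol meets the schedule with overhead $2\lambda+2\Delta=(6n+14)\Delta$.*

*Proof.* Consider a $\rho$-bounded quasi-permissionless execution. We construct chains $\sigma_0,\sigma_1,\dots$, where $\sigma_k$ consists of $k$ blocks, is compatible with every honest chain, and is eventually a prefix of the chain of every active honest player. Start with the empty chain.

Given $\sigma_k$, its ledger is a prefix of an honest ledger, so $(\sigma_k,0)$ is good and hence never forked. No verdict at $\sigma_k$ is valid, since the honest share is at least $1-\rho>\theta$. A member of $V(\sigma_k)$ can therefore be released only once a value of $(\sigma_k,0)$ is cleared. This gives the activity hypothesis of Lemma 3, which supplies a unique next block and shows that it is eventually confirmed.

Each honest player's chain is thus always some $\sigma_k$, with $k$ non-decreasing. This proves consistency.

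Now let an honest player be given $\mathtt{tr}$ at $t$, and put $t_0=\max\{t,\mathrm{GST}\}+\Delta$. From $t_0$, every active honest player holds $\mathtt{tr}$. Let $k$ be greatest such that $(\sigma_k,0)$ has been open for an honest player by $t_0$. Every honest report for $(\sigma_{k+1},0)$ lists $\mathtt{tr}$, and every block includes an honest report. So $\sigma_{k+2}$ contains $\mathtt{tr}$.

Two applications of Lemma 3(1) show that every entry of $\sigma_{k+2}$ is decided for every active honest player from $s=t_0+2\lambda$. Apply Lemma 3(2), with this $s$, to each instance up to the one whose block contains $\mathtt{tr}$. In each, $Z$ is the set of honest validators. The resulting confirmation and clearing times are those required by Definition 2. ∎

### 7.4 Establishing the EAAC property

Consider an $\mathcal A$-bounded execution that is not consistent.

**The first fork.** Start from the empty chain, and append blocks for as long as the current level 0 instance has exactly one value confirmed in $M_\infty$. If this never reached a forked instance, each honest chain would be a growing prefix of the resulting sequence, and the execution would be consistent. So we reach a chain $\sigma^*$ with $(\sigma^*,0)$ forked.

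Every honest chain is a prefix or an extension of $\sigma^*$. Some honest chain extends it, since otherwise the execution would again be consistent. Let $T$ be the ledger of $\sigma^*$, and put $V^*=V(\sigma^*)$. As $T$ contains no slashing transaction, the execution respects a scenario in $\mathcal A(V^*)$, and Lemma 2 applies at $\sigma^*$. This is our only use of the threat model.

**The deposits that are lost.** Let $J\ge1$ be least such that $(\sigma^*,J)$ is not forked in $M_\infty$. Suppose a value of $(\sigma^*,j)$ discharges some deposit at $\sigma^*$. It is cleared, so Lemma 2 gives $j\ge J$. The release rule requires levels $1,\dots,j-1$ to be forked, so $j\le J$. It is therefore the unique confirmed value of $(\sigma^*,J)$.

If that instance has a confirmed value $x$, put $G=G(x)$. Then $w(G)\ge1-\theta^J\ge1-\theta$. Otherwise, let $G$ be the set of members of $V^*$ convicted in $M_\infty$. Then $w(G)\ge1-\theta$ by Lemma 1, applied to $(\sigma^*,0)$. In both cases the members of $G$ are convicted, and hence Byzantine, and none is ever discharged at $\sigma^*$.

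Let $i\in G$. A prefix of $\sigma^*$ does not exit $i$, because $i\in V^*$ and identifiers never return. On an extension of $\sigma^*$, releasing $i$ requires discharging it at $\sigma^*$. So no honest player ever regards $i$ as released.

**Agreement after the attack.** Apply the confirmation rule to $M_\infty$, and call the resulting finite or infinite sequence $\sigma^\infty$. Each verdict burns at least one coin, so $\sigma^\infty$ contains finitely many verdicts. A prefix $\pi$ with $(\pi,0)$ forked is either followed by a verdict or is the whole of $\sigma^\infty$. Hence there is a last such prefix $\bar\pi$.

A finite set $F\subseteq M_\infty$ witnesses every fork and confirmation used by the rule up to and including its step at $\bar\pi$. Honest players relay their messages, so from some timeslot on every active honest player holds $F$. For such a player, the rule makes the same choices through $\bar\pi$. After that, it meets only level 0 instances that are not forked in $M_\infty$. Its chain is therefore a growing prefix of $\sigma^\infty$.

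From then on, both conviction and release persist as a player's messages grow. Each has a finite witness, which eventually reaches every active honest player. Since $V^*$ is finite, these players eventually agree on which of its members are slashed. That set contains $G$.

This proves Definition 1(b) with $\kappa=1-2\rho$. Together with Lemmas 1 and 4, it completes the proof of Theorem 2. ∎

### 7.5 Recovery time, and the proof of Corollary 5

**Proposition 1.** *In the setting of Section 7.4, suppose that the execution is quasi-permissionless and that $w(H(V^*))\ge2\rho(1-\rho)$. Let $t_0\ge\mathrm{GST}$ be a time by which some honest player holds messages confirming $\sigma^*$ and forking $(\sigma^*,0)$. Then there is a verdict $x$ with the following properties, where $Z=H(V^*)\cup G(x)$.*

- *From $t_0+\lambda+\ell(Z)+\Delta$, the chain of every active honest player extends $\sigma^*$ followed by $x$.*
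- *From $t_0+\lambda+\tau(Z)+\Delta$, every honest member of $V^*$ is discharged at $\sigma^*$ for every active honest player.*
- *The honest validators form a quorum of $V^*\setminus G(x)$.*

*Proof.* The instance $(\sigma^*,1)$ is good, and it is open by Lemma 1. It is not forked, so $J=1$, and no member of $V^*$ is released before one of its values is cleared. Lemma 3 now gives the first two properties. For the third, $w(V^*\setminus G(x))\le2\rho$, and honest validators hold at least $(1-\rho)\cdot2\rho$. ∎

When $\ell\equiv0$, recovery therefore takes $O(n\Delta)$ timeslots after GST, whatever delays the threat model allows.

*Proof of Corollary 5.* By Theorem 1, $(\ell,\tau)$ is not separable. If (1) holds with $\tau(Q)$ in place of $\ell(Q)$, it also holds with the smaller value $\ell(Q)$. So $(\tau,\tau)$ is not separable either. Run the protocol with this schedule, so that every confirmed value is cleared. An inconsistent $\mathcal A$-bounded execution would contain the forked instance $(\sigma^*,0)$ of Section 7.4, contradicting Lemma 2. The timing guarantee is Lemma 4. ∎
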